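# Recovering a Noisy Field from Its Sample Distribution: Minimax Rates and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sample distribution of a function observed in additive i.i.d. noise converges to a convolution, which retains nothing of the function's geometry. We show that before the limit is taken it can determine the function itself. An $\alpha$-Hölder function on the $m$-dimensional cube, $m\ge2$, is sampled at $n$ known, independent, uniform points, and only the unordered noisy values are kept.

Suppose first that the noise is Gaussian with known variance $\sigma^2$, and that the distribution of the function is known and has a bounded density. If $\alpha>m$ and $n\ge1/\sigma$, the function can be estimated with error $\sigma^{3\alpha/(2\alpha+m)}$, up to logarithms. When that distribution is uniform, this rate is minimax however large $n$ is, while for $\alpha<m$ no power of $\sigma$ is attainable.

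Suppose next that both distributions are unknown, that the function's is absolutely continuous, and that the noise puts mass of order at least $\varepsilon^\beta$ on an interval of each small length $\varepsilon$. If $2\beta+m/\alpha<1$, the function and the noise law have strongly consistent estimators, up to an additive constant. This threshold is sharp.

**Index Terms**

Sample distribution, unlabelled observations, blind deconvolution, minimax estimation, signal registration.

## I. Introduction

A histogram records which values a signal takes and discards where it takes them. Let $\lambda$ be Lebesgue measure on $U=[0,1]^m$. The distribution of a measurable function $g:U\to\mathbb R$ is

$$[Tg](t)=\lambda\{u\in U: g(u)\le t\}.\tag{1}$$

We identify a distribution function with its law. Kovalsky, Cohen and Francos [1] extended this transformation to fields $h=g+\eta$, where $\eta$ is an i.i.d. field with law $F$. They evaluated $h$ along a uniformly distributed sequence $\{u_i\}$ and formed

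$$[T_nh](t)=\frac1n\#\{i\le n: h(u_i)\le t\}.$$

For suitably Riemann integrable $g$ and noise with a density, they proved that

$$T_nh\to Tg*F\qquad\text{a.s.}\tag{2}$$

### A. Signal Registration

The motivation for (2) is the model $g=Q\circ s\circ\mathcal A$. Here $s$ is a known template, $\mathcal A$ is a deformation of the domain, and $Q$ is an increasing map of the amplitudes. In [1], $Q$ is found by deconvolving (2), and $\mathcal A$ is then found from the image itself.

The limit (2) cannot give more. It is unchanged when $g$ is composed with a volume-preserving map of $U$. It also does not determine its two factors, so $F$ has to be known.

### B. Unlabelled Observations

Both obstructions concern the limit, whereas an observer holds $T_nh$ for a finite $n$. We ask:

> *When does a single sample distribution $T_nh$ determine the function $g$ itself, and how accurately?*

Throughout, $u_1,u_2,\dots$ are independent uniform points of $U$, independent of the noise. Such a sequence is almost surely uniformly distributed. Write $y_i=g(u_i)+\eta_i$. An *estimator* may use $u_1,\dots,u_n$ and $T_nh$, but it is not told which value belongs to which point.

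Fix $\alpha>0$ and $L\ge2$, and put $r=\lceil\alpha\rceil-1$. Let $\mathcal H^\alpha$ consist of the functions whose derivatives up to order $r$ are bounded by $L$, and whose derivatives of order $r$ are $(\alpha-r)$-Hölder with constant $L$. Let $\mathcal H^\alpha_0$ be the subset on which $Tg$ is uniform on $[0,1]$. The limit (2) is the same for all members of $\mathcal H^\alpha_0$.

Theorem 1 concerns Gaussian noise with known standard deviation $\sigma$. For $\alpha>m\ge2$ and every $n\ge1/\sigma$, the minimax error over $\mathcal H_0^\alpha$ is

$$\sigma^{3\alpha/(2\alpha+m)}$$

up to a power of $\log(1/\sigma)$. This is the classical regression rate $(\sigma^2/N)^{\alpha/(2\alpha+m)}$ at $N=1/\sigma$. In this sense a histogram, however large, is worth $1/\sigma$ labelled samples. For $\alpha<m$ the error exceeds every power of $\sigma$, so the exponent jumps from $0$ to $1$ as $\alpha$ crosses $m$.

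Theorem 2 concerns a fixed noise law, with $F$ and $Tg$ both unknown and $Tg$ absolutely continuous. For noise densities comparable to $|x|^{\beta-1}e^{-|x|}$, $0<\beta\le1$, both $g$ and $F$ can be recovered, up to a shift, when

$$2\beta+m/\alpha<1.$$

When the inequality is reversed and $m\ge2$, $g$ cannot be recovered even if $F$ and $Tg$ are given.

The information comes from the irregularity of the sampling points. If a level band of $g$ happens to contain too many points, the corresponding bin of the histogram is too full. A candidate function can be tested by comparing the excesses it predicts with those observed. Some irregularity is necessary: on a symmetric grid, a function and its mirror image give sample distributions with the same law. We do not settle the critical cases $\alpha=m$ and $2\beta+m/\alpha=1$, or the lower bounds for $m=1$.

Regression without labels has mostly been approached in two ways. Deconvolution methods [2]–[4] use the limit (2), and need a condition such as monotonicity to pass from $Tg$ to $g$. Unlabelled sensing and shuffled regression [5]–[7] treat finite-dimensional linear models, where recovering the labels requires a signal-to-noise ratio polynomial in $n$ [6]. Our estimators do not try to recover labels, and in Theorem 1 the noise level need not decrease with $n$.

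The closest work is on the broken sample problem, in which one tests a specified joint law against independence after the pairing has been lost. Bai and Hsing [8] showed that no consistent test exists if the likelihood ratio is square integrable and the maximal correlation is below one. Jiao, Wu and Xu [9] proved the converse. We borrow two ideas from this work: correlating empirical fluctuations, and expanding a second moment over cycles (Lemma 3). Priors whose overlap has exponential moments were used for path detection in [10]. To our knowledge, neither the rate nor the thresholds above were known.

Section II constructs families of functions with a common distribution. Section III bounds the information in a sample distribution. The main theorems are proved in Section IV and applied to registration in Section V. Constants $c,C>0$ may change from line to line, and never depend on $n$ or $\sigma$. We write $|x|_{\mathbb T}$ for the distance from $x$ to the nearest integer.

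## II. Deterministic functions with a common distribution

In this section $m\ge2$, and a point of $U$ is written $(t,x,z)$ with $z\in[0,1]^{m-2}$.

### A. Moving the level sets

Call $v\in C^1(U)$ *admissible* if it vanishes for $t\in\{0,1\}$, satisfies $\int_0^1v(t,x,z)\,dx=0$ for all $(t,z)$, and has $C^1$ and $C^\alpha$ norms at most a sufficiently small constant $c(m,\alpha)\le1/2$. Define $g_v$ by

$$g_v(t+v(t,x,z),x,z)=t.\tag{3}$$

*Lemma 1:* Let $v,v'$ be admissible. Then:

(i) $g_v\in\mathcal H_0^\alpha$ and $2/3\le\partial_1g_v\le2$.

(ii) In the coordinates $(t,x,z)$ of (3), $\lambda$ has density $1+\partial_tv\in[1/2,3/2]$.

(iii) $\|g_v-g_{v'}\|_2\ge\frac13\|v-v'\|_2$.

*Proof:* The map $\Gamma(t,x,z)=(t+v,x,z)$ is a diffeomorphism of $U$ with Jacobian $1+\partial_tv$. This gives (ii) and the bounds on $\partial_1g_v$. Also,

$$\lambda\{g_v\le t\}=\int(t+v)\,dx\,dz=t.$$

The function $g_v$ equals the first coordinate minus $v\circ\Gamma^{-1}$, and the latter has small $C^\alpha$ norm by the inverse function theorem. This proves (i).

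At the point $\Gamma(t,x,z)$, the difference $g_{v'}-g_v$ equals $g_{v'}(t+v,x,z)-g_{v'}(t+v',x,z)$. Its modulus is at least $\frac23|v-v'|$, and (iii) follows from (ii). ■

### B. A multiscale family

Fix $0<d<1$ and $\alpha'$ with

$$\max(\alpha,1)<\alpha'<\frac m{1-d},\qquad\text{and put}\quad \nu=m-\alpha'(1-d)>0.\tag{4}$$

Let $\chi_0\in C_c^\infty(-2,2)$ be even, equal to $1$ on $[-1,1]$, and of integral zero. Put $\chi_1(x)=x\chi_0(x)$. For $j\ge2$, let $\Psi_j$ consist of all products of one factor in each coordinate, chosen as follows:

- in $t$: $\chi_0(2^jt-k)$ with $2\le k\le2^j-2$, or $\chi_1(2^jt-k)$ with $k\in\{0,2^j\}$;
- in $x$: the $1$-periodization of $\chi_0(2^jx-k)$ or of $\chi_1(2^jx-k)$, with $0\le k<2^j$;
- in each $z_i$: $\chi_0(2^jz_i-k)$ with $0\le k\le2^j$.

Take independent coefficients $\xi_\psi$, uniform on $[-1,1]$, and set

$$v=c_0\sum_{j\ge2}2^{-j\alpha'}\sum_{\psi\in\Psi_j}\xi_\psi\psi.\tag{5}$$

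The supports at each scale have bounded overlap, and $\alpha'>\max(\alpha,1)$. Hence every realization is admissible once $c_0$ is fixed small enough.

*Lemma 2:* Let $v$ be given by (5), and let $g'=g_{v'}$ for a fixed admissible $v'$. Let $\omega\ge0$ be a Borel function with

$$\int_I\omega\le|I|^d\quad\text{for every interval }I.\tag{6}$$

Put $\phi(t,x,z)=g'(t+v(t,x,z),x,z)$ and

$$Z=\int_{[0,1]^{m+1}}\big[\omega(\phi(t,x,z)-t)+\omega(\phi(t,x,z)-\phi(t,x',z))\big]\,dt\,dx\,dx'\,dz.$$

Then, with constants independent of $v'$ and $\omega$:

(i) $\log\mathbb Ee^{\theta Z}\le C\theta^{m/\nu}$ for all $\theta\ge1$.

(ii) $\mathbb P\{\|g_v-g'\|_2\le c2^{-j\alpha'}\}\le\exp(-c2^{jm})$ for all $j\ge2$.

*Proof:* Let $\mathcal F_j$ be generated by the coefficients of scales less than $j$. Let $\zeta_j(t,x,x',z)$ be the conditional expectation of the integrand given $\mathcal F_j$, and put $Z_j=\int\zeta_j=\mathbb E[Z\mid\mathcal F_j]$. We first show that

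$$\zeta_j\le Cb_j^{d-1},\qquad b_j=2^{-j\alpha'}\min(1,2^j|t|_{\mathbb T})\min(1,2^j|x-x'|_{\mathbb T}).\tag{7}$$

At the given point, choose a $t$-factor of modulus at least $\min(1,2^j|t|_{\mathbb T})$, and $z$-factors equal to $1$. Let $k$ be the integer nearest to $2^jx$, and represent $x'$ modulo $1$ within $1/2$ of $2^{-j}k$. If $|2^jx'-k|\ge2$, use $\chi_0(2^j\cdot-k)$ as the $x$-factor. Otherwise use

$$\chi_1(2^j\cdot-k)-(2^jx'-k)\chi_0(2^j\cdot-k)=2^j(\cdot-x')\chi_0(2^j\cdot-k).$$

In both cases we obtain a direction in the plane of two coefficients of scale $j$. Along it, $v(t,x',z)$ is constant, while $v(t,x,z)$ moves at a constant speed $b\ge cb_j$.

By Lemma 1, $\phi(t,x,z)$ then moves monotonically, with speed between $2b/3$ and $2b$. By (6), each of the two terms of the integrand has integral at most $Cb^{d-1}$ along any chord of $[-1,1]^2$ in this direction. Integrating over the chords and the remaining coefficients gives (7).

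Since $d>0$, the singularities in (7) are integrable. Thus $\zeta_j$ has integral at most $C2^{-j(m+1)}2^{j\alpha'(1-d)}$ over any cube of side $2^{1-j}$. In particular, $Z_j\le C2^{j\alpha'(1-d)}$.

Write $Z_{j+1}=\sum_DZ_D$, where $Z_D=\int_D\zeta_{j+1}$ and $D$ runs over the dyadic cubes of side $2^{-j}$ in $[0,1]^{m+1}$. Given $\mathcal F_j$, the $Z_D$ are functions of the coefficients of scale $j$. Each coefficient affects at most $N_j=C2^j$ of them, and

$$0\le N_jZ_D\le\varepsilon_j:=C2^{-j\nu}.$$

We use Finner's inequality [11]. It states that if $X_D\ge0$ are functions of independent variables, each variable entering at most $N$ of the functions, then $\mathbb E\prod X_D\le\prod(\mathbb EX_D^N)^{1/N}$. Together with $e^s\le1+s+s^2$ on $[0,1]$, it yields

$$\mathbb E[e^{\vartheta Z_{j+1}}\mid\mathcal F_j]\le\exp\big(\vartheta(1+\vartheta\varepsilon_j)Z_j\big),\qquad 0\le\vartheta\le1/\varepsilon_j.\tag{8}$$

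Let $j_0\ge2$ be the least index with $\theta\sum_{j\ge j_0}\varepsilon_j\le1/4$, so that $2^{j_0\nu}\le C\theta$. Start from $\vartheta=\theta$ at any large scale and iterate (8) down to $j_0$. The parameter stays below $2\theta$, because $\prod_{j\ge j_0}(1+2\theta\varepsilon_j)<2$. Martingale convergence and Fatou's lemma give

$$\log\mathbb Ee^{\theta Z}\le C\theta\,2^{j_0\alpha'(1-d)}\le C\theta^{m/\nu},$$

which is (i).

For (ii), select $N\ge c2^{jm}$ members of $\Psi_j$ with disjoint supports, and condition on all other coefficients. Each selected function has $L_2$ norm at least $c2^{-jm/2}$. By Lemma 1(iii), the event $\|g_v-g'\|_2\le\delta$ confines their coefficients to a ball of radius $C\delta2^{j\alpha'}\sqrt N$. This ball has volume at most $(C\delta2^{j\alpha'})^N$, and (ii) follows. ■

## III. The likelihood of a sample distribution

Let $\mu$ and $P$ be probability measures, and let $a(u,y)$ be the density, with respect to $\mu\otimes P$, of a law with marginals $\mu$ and $P$. Draw $n$ independent pairs from this law. Knowing the sample distribution of the $y_i$ is equivalent to seeing them in uniformly random order. With respect to $R=\mu^n\otimes P^n$, the data then have density

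$$\mathcal L_a=\frac1{n!}\sum_{\pi}\prod_{i=1}^na(u_i,y_{\pi(i)}).$$

The next lemma is a two-density form of the second-moment computation for broken samples [8], [9].

*Lemma 3:* Let $a,b$ be two such densities, and put $M(y,y')=\int a(u,y)b(u,y')\,d\mu(u)$. Suppose that the operator with kernel $M-1$ has norm at most $\varrho<1$ on $L_2(P)$. Then, for every $n$,

$$\log\mathbb E_R\mathcal L_a\mathcal L_b\le\iint ab\,d\mu\,dP+\|M\|^2_{L_2(P\otimes P)}\log\frac e{1-\varrho}.$$

*Proof:* Assume that the right-hand side is finite. Put

$$t_k=\int M(y_1,y_2)\cdots M(y_k,y_1)\,dP^k,\qquad\text{so that}\quad t_1=\iint ab.$$

Integrating out the $u_i$ shows that $\mathbb E_R\mathcal L_a\mathcal L_b$ is the average, over permutations of $n$ symbols, of the product of $t_k$ over their cycle lengths $k$. By the cycle index formula, this is the coefficient of $s^n$ in

$$\exp\sum_{k\ge1}\frac{t_ks^k}k=\frac1{1-s}\exp\sum_{k\ge1}\frac{(t_k-1)s^k}k.$$

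It is therefore at most $\exp\sum_k|t_k-1|/k$.

The kernel $M$ is doubly stochastic, so for $k\ge2$,

$$|t_k-1|=|\operatorname{tr}(M-1)^k|\le(\|M\|^2-1)\varrho^{k-2}.$$

It remains to use $|t_1-1|\le t_1+1$ and $\sum_{k\ge2}\varrho^{k-2}/k\le\log\frac e{1-\varrho}$. ■

### A. Local information

The following bound on the predictable part of the noise does not grow with $n$.

*Lemma 4:* Let $1/\sigma$ be an integer. Let $x_i$ be uniform on $[0,1]$ and $\eta_i\sim N(0,\sigma^2)$, all independent. Let $\hat\eta_i$ be the conditional mean of $\eta_i$ given $x_1,\dots,x_n$ and the unordered values $\{x_j+\eta_j\}$. Then $\sum_{i\le n}\mathbb E\hat\eta_i^2\le C\sigma$, with an absolute constant $C$.

*Proof:* Divide $[0,1]$ into intervals of length $\sigma$, and group the indices by the interval containing $x_i$. Reveal the unordered values of each group separately. This can only increase the sum, and given the grouping the groups are independent. It suffices to show that each group contributes at most $C\sigma^2$.

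After rescaling, a group consists of $X_i$ uniform on $[0,1]$ and the unordered set $\mathcal Y=\{X_i+\eta_i'+\eta_i''\}$, where $\eta_i',\eta_i''$ are independent $N(0,1/2)$ variables. By symmetry, the conditional mean of $\eta'+\eta''$ is twice that of $\eta'$.

A law with mean vector $b$ has relative entropy at least $|b|^2$ with respect to $N(0,I/2)$. Hence the rescaled contribution is bounded by a mutual information:

$$4\,\mathbb E\big|\mathbb E[\eta'\mid X,\mathcal Y]\big|^2\le4I(\eta';\mathcal Y\mid X)\le4I(X+\eta';\mathcal Y)\le4\log\mathbb E_R\mathcal L_a^2.$$

Here $a$ is the density associated with the single fixed pair $(X_1+\eta_1',\,X_1+\eta_1'+\eta_1'')$.

If $p_s$ denotes the density of $X_1+N(0,s)$, then $\iint a^2=C\int p_{3/4}/p_1<\infty$. The operator $M$ of Lemma 3 is thus Hilbert–Schmidt and positive semidefinite. Its kernel is strictly positive, so it fixes only constants, and $\varrho<1$. Lemma 3 now gives a bound independent of the size of the group. ■

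### B. Global information

Let the noise have a positive density $f$. For $g\in\mathcal H_0^\alpha$, each $y_i$ has the law $P$ with density $p(y)=\int_0^1f(y-x)\,dx$. Define

$$\kappa(x,x')=\int\frac{f(y-x)f(y-x')}{p(y)}\,dy,\qquad x,x'\in[0,1].$$

This is the kernel of $KK^*$, where $K:L_2(P)\to L_2[0,1]$ is given by $K\varphi(x)=\mathbb E\varphi(x+\eta)$. It is a symmetric, positive semidefinite Markov kernel. Let $\varrho$ be its norm on functions of mean zero.

*Proposition 1:* Let $m\ge2$ and assume (4). Suppose that $\varrho<1$ and $\kappa(x,x')\le A\,\omega(x-x')$, where $A\ge1$ and $\omega$ satisfies (6). Let $g=g_v$ be drawn according to (5), and put

$$\delta=c\Big(A\log\frac e{1-\varrho}\Big)^{-\alpha'/\nu},$$

where $c$ is a small constant independent of $f$. Then $\mathbb P\{\|\hat g-g\|_2\le\delta\}\le1/2$ for every $n$ and every estimator $\hat g$.

*Proof:* Let $\Pi$ be the law of $g_v$, and let $\mathcal L_g$ be the likelihood associated with $a(u,y)=f(y-g(u))/p(y)$. We apply Lemma 3 to two realizations $g,g'$.

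The bilinear form of $M$ is $\int(K\varphi)(g(u))\,(K\varphi')(g'(u))\,du$. Both $g(u)$ and $g'(u)$ are uniform, so $M-1$ has norm at most $\varrho$ by the Cauchy–Schwarz inequality.

With $\phi$ as in Lemma 2, Lemma 1(ii) gives

$$\iint ab\le\frac32\int\kappa(\phi(t,x,z),t)\,dt\,dx\,dz$$

and

$$M(y,y')\le\frac32\int\frac{f(y-t)}{p(y)}\left[\int\frac{f(y'-\phi(t,x,z))}{p(y')}\,dx\right]dt\,dz.$$

The weight $f(y-t)/p(y)$ is a probability density in $(t,z)$. Apply Jensen's inequality and integrate over $y$ and $y'$ to obtain

$$\|M\|^2\le\frac94\int\kappa\big(\phi(t,x,z),\phi(t,x',z)\big)\,dt\,dx\,dx'\,dz.$$

Consequently $\mathbb E_R\mathcal L_g\mathcal L_{g'}\le e^{\theta Z}$, where $\theta=3A\log\frac e{1-\varrho}$.

The probability in the statement equals $\mathbb E_R\int\mathcal L_g\,1\{\|\hat g-g\|_2\le\delta\}\,d\Pi(g)$. By Jensen's inequality and the triangle inequality, its square is at most

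$$\iint1\{\|g-g'\|_2\le2\delta\}\,e^{\theta Z}\,d\Pi(g)\,d\Pi(g').$$

If $2\delta\le c2^{-j\alpha'}$, the Cauchy–Schwarz inequality and Lemma 2 bound this by $\exp(C\theta^{m/\nu}-c2^{jm})$. Taking $2^j$ to be a large enough multiple of $\theta^{1/\nu}$ makes it at most $1/4$. ■

## IV. Recovering the deterministic component of the additive model

### A. Gaussian noise

Let $F=N(0,\sigma^2)$. Suppose that $\sigma$ and $Tg$ are known, and that $Tg$ has a density bounded by $B$. The limit $P=Tg*F$ is then known too. Put $\Lambda=\log(1/\sigma)$ and $k(t)=e^{-t^2/2\sigma^2}$, and smooth the deviation of the sample distribution from its limit:

$$w(t)=n\int k(y-t)\,d(T_nh-P)(y).$$

For a cube $D\subseteq U$ of volume $V$ and a candidate function $q$ on $D$, define

$$S(q)=\frac1V\left[\frac1n\sum_{j:\,u_j\in D}w(q(u_j))-\int_Dw(q(u))\,du\right].\tag{9}$$

This score requires no labels. We measure the quality of $q$ by

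$$\rho(q)^2=\frac1V\int_D\min\Big(1,\frac{(q-g)^2}{\sigma^2}\Big)\,d\lambda.$$

*Lemma 5:* Let $\sigma\le e^{-2}$ and $n\ge1/\sigma$. Let $\mathcal N$ be a family of at most $\sigma^{-b}$ candidates, and suppose that they and $g$ are bounded by $b$. Let $\hat q$ maximize $S$ over $\mathcal N$. With probability at least $1-\sigma^4$,

$$\rho(\hat q)\le C\Big(\min_{q\in\mathcal N}\rho(q)+\tau\Big),\qquad\tau^2=\frac{\sigma\Lambda^3}V,$$

where $C$ depends only on $b$ and $B$.

*Proof:* Put $\tilde k(y,t)=k(y-t)-\int k(y'-t)\,dP(y')$ and

$$\Phi_q(y,u)=1_D(u)\,\tilde k(y,q(u))-\int_D\tilde k(y,q(u'))\,du'.$$

Then $nVS(q)=\sum_{i,j}\Phi_q(y_i,u_j)$, and only the terms with $i=j$ have nonzero mean. We have $\mathbb Ek(\eta+t)=2^{-1/2}e^{-t^2/4\sigma^2}$ and $\int k(y-t)\,dP(y)\le C\sigma$. Hence

$$c\rho(q)^2-C\sigma\le\mathbb E[S(g)-S(q)]\le C\rho(q)^2+C\sigma.\tag{10}$$

To control the fluctuations, write $\|\cdot\|_\Lambda$ for the $L_\Lambda$ norm of a random variable. Bernstein's inequality [12] implies that a sum of independent centered variables, bounded by $1$ and of total variance $s^2$, has norm at most $C(s\sqrt\Lambda+\Lambda)$. Put

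$$\Phi=\Phi_q-\Phi_g,\qquad E_q=\rho(q)\sqrt{nV\Lambda}+\Lambda.$$

Since $|\tilde k(y,t)-\tilde k(y,t')|\le C\min(1,|t-t'|/\sigma)$, the diagonal sum $\sum_i\Phi(y_i,u_i)$, once centered, has norm at most $CE_q$.

For the other terms we use the standard decoupling identity

$$\sum_{i\ne j}\Phi(y_i,u_j)=4\,\mathbb E_I\sum_{j\notin I}\sum_{i\in I}\Phi(y_i,u_j),$$

where $I$ is a uniformly random subset of $\{1,\dots,n\}$. Fix $I$, and put

$$w_I(t)=\sum_{i\in I}\tilde k(y_i,t),\qquad W_I=\sup_{|t|\le b}\big(|w_I(t)|+\sigma|w_I'(t)|\big).$$

Given $\{y_i\}_{i\in I}$, the terms indexed by $j\notin I$ are independent and centered. They are bounded by $CW_I$ and have variance at most $CW_I^2V\rho(q)^2$. Their sum thus has norm at most $C\|W_I\|_\Lambda E_q$.

For $l=0,1,2$, the variable $\sigma^lw_I^{(l)}(t)$ is a sum of bounded, centered, independent terms, each of variance at most $C\sigma$. As $n\sigma\ge1$, its norm is at most $C\Lambda\sqrt{n\sigma}$. On an interval of length $\sigma$, the supremum defining $W_I$ is at most $C$ times the average of $\sum_{l\le2}\sigma^l|w_I^{(l)}|$. Taking a maximum over $C/\sigma$ intervals costs a factor $(C/\sigma)^{1/\Lambda}\le C$. Therefore $\|W_I\|_\Lambda\le C\Lambda\sqrt{n\sigma}$.

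Altogether, the centered version of $S(q)-S(g)$ has norm at most

$$\frac{C\Lambda\sqrt{n\sigma}\,E_q}{nV}\le C\big(\rho(q)\tau+\tau^2\big),$$

where we used $1/n\le\sigma$. By Markov's inequality and a union bound, the same estimate with a larger $C$ holds for all $q\in\mathcal N$ at once, outside an event of probability $\sigma^4$.

Let $q_0$ minimize $\rho$. Since $S(\hat q)\ge S(q_0)$ and $\sigma\le\tau^2$, (10) gives

$$c\rho(\hat q)^2\le C\big(\rho(q_0)^2+\tau\rho(\hat q)+\tau^2\big),$$

and the lemma follows. ■

*Theorem 1:* Let the noise be $N(0,\sigma^2)$, with known $\sigma\le1/2$.

(i) Let $\alpha>m\ge1$ and $n\ge1/\sigma$, and let $G$ be a law with density bounded by $B$. There is an estimator such that, for every $g\in\mathcal H^\alpha$ with $Tg=G$,

$$\big(\mathbb E\|\hat g-g\|_\infty^2\big)^{1/2}\le C\big(\sigma\log(1/\sigma)\big)^{3\alpha/(2\alpha+m)}.$$

(ii) Let $\alpha>m\ge2$. For every $n$ and every estimator,

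$$\sup_{g\in\mathcal H_0^\alpha}\big(\mathbb E\|\hat g-g\|_2^2\big)^{1/2}\ge c\,\sigma^{3\alpha/(2\alpha+m)}.$$

(iii) Let $m\ge2$, $\alpha<m$ and $\epsilon>0$. For every $n$ and every estimator, the supremum in (ii) is at least $c_\epsilon\sigma^\epsilon$.

The constants depend only on $m,\alpha,L,B$ and $\epsilon$.

*Proof:* (i) The estimator below is bounded, so we may assume that $\sigma$ is small. Divide $U$ into cubes of side $\ell\asymp(\sigma\Lambda)^{3/(2\alpha+m)}$. Then $\tau\asymp\ell^\alpha/\sigma$, which tends to $0$ with $\sigma$ because $\alpha>m$.

On each cube, maximize (9) over the polynomials of degree at most $r$, expanded about the center, with coefficients in $\sigma^2\mathbb Z\cap[-L,L]$. Let $\hat g$ equal the maximizer $\hat q$ there. The rounded Taylor polynomial $q_0$ of $g$ satisfies $|q_0-g|\le C\ell^\alpha$, so $\rho(q_0)\le C\tau$.

There are at most $C/\sigma$ cubes. By Lemma 5, outside an event of probability $C\sigma^3$, every cube satisfies

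$$\frac1V\int_D\min\Big(1,\frac{(\hat q-q_0)^2}{\sigma^2}\Big)\,d\lambda\le C\tau^2.$$

By equivalence of norms, a polynomial of degree at most $r$ has at least half its maximal modulus on a fixed fraction of the cube. Since $\tau$ is small, it follows that $\sup_D|\hat q-q_0|\le C\sigma\tau\le C\ell^\alpha$. Thus $\mathbb E\|\hat g-g\|_\infty^2\le C\ell^{2\alpha}+C\sigma^3\le C\ell^{2\alpha}$.

In (ii) and (iii) we may decrease $\sigma$ so that $1/\sigma$ is an integer. Indeed, an observer can always add independent noise to the unlabelled values, and both arguments allow randomized estimators.

(ii) Divide $U$ into $N=\ell^{-m}$ cubes of side $\ell\asymp\sigma^{3/(2\alpha+m)}$. Take a nonzero $\psi\in C_c^\infty((0,1)^m)$ with zero integral in $x$, and let $\psi_1,\dots,\psi_N$ be its dilated copies on the cubes. The function $v=\sum_l\xi_l\psi_l$ is admissible if $|\xi_l|\le a:=c\ell^\alpha$.

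Write $g=g_v$ and $\dot g_l=\partial g/\partial\xi_l$. In the coordinates of (3), $\dot g_l=-\psi_l/(1+\partial_tv)$. Hence $\sum_l\dot g_l^2\le C$, and Lemma 1(ii) gives

$$\mathbb E[\dot g_l(u)\mid g(u)=t]=-\int\psi_l(t,x,z)\,dx\,dz=0.\tag{11}$$

Given the sampling points, the likelihood is a finite Gaussian mixture, smooth in $\xi$. Its score is the conditional mean of the score of the labelled data. The score for $\xi_l$ is therefore

$$\sigma^{-2}\sum_i\dot g_l(u_i)\,\hat\eta_i,$$

with $\hat\eta_i$ as in Lemma 4 for $x_i=g(u_i)$. Here we used that the points $u_i$ are independent of the noise given the $x_i$.

Given all the $x_i$ and $\eta_i$, the variables $\dot g_l(u_i)$ are independent, and they are centered by (11). The cross terms in the Fisher informations $\mathcal I_l$ thus vanish, and Lemma 4 gives

$$\sum_l\mathcal I_l\le C\sigma^{-4}\sum_i\mathbb E\hat\eta_i^2\le C\sigma^{-3}.$$

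Give the $\xi_l$ independent priors with density $a^{-1}\cos^2(\pi\xi/2a)$ on $[-a,a]$. The van Trees inequality [13] states that $\mathbb E(\hat\xi_l-\xi_l)^2\ge(\mathbb E\mathcal I_l+\pi^2/a^2)^{-1}$ for every estimator $\hat\xi_l$. By convexity,

$$\frac1N\sum_l\mathbb E(\hat\xi_l-\xi_l)^2\ge\big(C\ell^m\sigma^{-3}+\pi^2/a^2\big)^{-1}\ge c\ell^{2\alpha}.$$

Apply this to the parameter of the member of the family nearest to $\hat g$ in $L_2$. By Lemma 1(iii), the left-hand side is then at most $C\,\mathbb E\|\hat g-g\|_2^2$.

(iii) We verify the hypotheses of Proposition 1. On $[0,1]$ we have $p\ge c$. If $y$ is at distance $s>0$ from $[0,1]$, then

$$p(y)\ge\frac{c\sigma^2f(s)}{\sigma+s},\qquad f(y-x)f(y-x')\le f(s)^2e^{-(x-x')^2/2\sigma^2}.$$

Integration gives $\kappa(x,x')\le C\sigma^{-1}e^{-(x-x')^2/4\sigma^2}$. This majorant has integral at most $C\min(1,|I|/\sigma)$ over an interval $I$. We may therefore take $A=C\sigma^{-d}$, for any $d\in(0,1)$.

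Since $p\le1$, we also have $\kappa(x,x')\ge c/\sigma$ for $|x-x'|\le2\sigma$. Let $\varphi$ have mean zero and norm one. Let $e_{ij}$ be the root mean square of $\varphi(x)-\varphi(x')$, with $x$ and $x'$ in the $i$th and $j$th intervals of length $\sigma$. The average of the $e_{ij}^2$ is $2$, so the triangle inequality gives $e_{ij}\ge\sigma$ for some $|i-j|\le1$. Hence

$$1-\langle\varphi,\kappa\varphi\rangle=\frac12\iint\kappa(x,x')\big(\varphi(x)-\varphi(x')\big)^2\,dx\,dx'\ge c\sigma^3,$$

and so $1-\varrho\ge c\sigma^3$.

Fix $\alpha'$ between $\max(\alpha,1)$ and $m$, so that $\nu\ge m-\alpha'$ for every $d$. Proposition 1 bounds the risk from below by $c_d(\sigma^{-d}\Lambda)^{-\alpha'/(m-\alpha')}$. Choosing $d$ small completes the proof. ■

*Remark 1:* The estimator in (i) treats the cubes separately, and examines a number of candidates that is polynomial in $1/\sigma$. It does use the exact limit $P$. The next estimator needs no such knowledge.

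### B. Unknown noise

By Theorem 1, a fixed Gaussian noise law rules out consistent recovery. A sufficiently concentrated noise law allows it, even when that law is unknown. A constant can always be moved between $g$ and $\eta$, so we write $\bar g=\int g\,d\lambda$ and estimate $g-\bar g$.

*Theorem 2:* (i) Let $\alpha>m\ge1$. There are estimators $\hat g_n$ and $\hat F_n$, depending only on $m$, $\alpha$ and $L$, with the following property. Let $g\in\mathcal H^\alpha$ have an absolutely continuous distribution $Tg$. Suppose that, for some $c>0$ and some $\beta\ge0$ with $2\beta+m/\alpha<1$,

$$\sup_x\mathbb P\{x\le\eta\le x+\varepsilon\}\ge c\,\varepsilon^\beta,\qquad0<\varepsilon\le1.\tag{12}$$

Then, almost surely, $\|\hat g_n-(g-\bar g)\|_\infty\to0$ and $\hat F_n$ converges weakly to the law of $\eta+\bar g$.

(ii) Let $m\ge2$, $0<\beta\le1$ and $2\beta+m/\alpha>1$. Let the noise have a known density lying between two positive multiples of $|x|^{\beta-1}e^{-|x|}$, so that (12) holds. Then no sequence of estimators satisfies $\|\hat g_n-g\|_2\to0$ in probability for every $g\in\mathcal H_0^\alpha$.

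*Proof:* (i) Put $\varepsilon=1/(n\log n)$. Let $\mathcal N_n$ be a minimal $(\varepsilon/\log n)$-net, in the uniform norm, of the set $\{q+x:q\in\mathcal H^\alpha,\ 0\le x\le1\}$, chosen inside this set. By the Kolmogorov–Tikhomirov bound [14, Theorem 2.7.1],

$$\log\#\mathcal N_n\le CH_n,\qquad H_n=(n\log^2n)^{m/\alpha}.$$

Read all values modulo $1$, and let $I_t$ be the arc $[t,t+\varepsilon)$. Let $O(t)$ indicate that some $y_i$ lies in $I_t$, and let $O_q(t)$ indicate that some $q(u_i)$ does. The score

$$S_n(q)=\frac1{n\varepsilon}\int_0^1O(t)\big(O_q(t)-\mathbb EO_q(t)\big)\,dt$$

requires neither labels nor knowledge of $F$. Let $\hat q_n$ maximize it over $\mathcal N_n$, and put $\hat g_n=\hat q_n-\int\hat q_n\,d\lambda$.

Changing one pair $(u_i,\eta_i)$ changes $S_n(q)$ by at most $4/n$. The bounded differences inequality [12] gives $\mathbb P\{|S_n(q)-\mathbb ES_n(q)|>s\}\le2e^{-ns^2/8}$. By the Borel–Cantelli lemma, almost surely for all large $n$,

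$$\max_{q\in\mathcal N_n}|S_n(q)-\mathbb ES_n(q)|\le C\sqrt{H_n/n}.\tag{13}$$

We next compute the mean. Define the periodic function

$$J(x)=\mathbb E\big(1-|\eta-x|_{\mathbb T}/\varepsilon\big)_+,$$

and let $J^*=J(x^*)$ be its maximum, with $x^*\in[0,1]$. Every arc of length $\varepsilon$ has noise probability at most $2J^*$. Hence $J$ is $(4J^*/\varepsilon)$-Lipschitz, and $J^*\ge c\varepsilon^\beta$ by (12). Since $2\beta+m/\alpha<1$, the right-hand side of (13) is $o(J^*)$.

Let $a(t)$, $b(t)$ and $e(t)$ be the probabilities that $y_1\in I_t$, that $q(u_1)\in I_t$, and that both occur. Then

$$\int_0^1a=\int_0^1b=\varepsilon,\qquad\int_0^1e=\varepsilon\int J(q-g)\,d\lambda.$$

Moreover, with $s=1-a-b$,

$$\operatorname{Cov}(O(t),O_q(t))=(s+e)^n-(s+ab)^n.$$

This is at most $ne$. Therefore, for every $q$,

$$\mathbb ES_n(q)\le\int J(q-g)\,d\lambda.\tag{14}$$

In the other direction, $(s+e)^n-s_+^n\ge nes_+^{n-1}$, while $(s+ab)^n-s_+^n\le nab(1-b)^{n-1}\le a$. Thus

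$$\mathbb ES_n(q)\ge\frac1\varepsilon\int_0^1e\,\big(1-n(a+b)\big)_+\,dt-\frac1n.\tag{15}$$

Apply (15) to a net point $q_0$ within $\varepsilon/\log n$ of $g+x^*$. By the Lipschitz bound, $\varepsilon^{-1}\int e\ge(1-4/\log n)J^*$. The set $E=\{t:a+b>\varepsilon\sqrt{\log n}\}$ has length at most $2/\sqrt{\log n}$, and off this set $n(a+b)\le1/\sqrt{\log n}$.

If $y_1$ and $q_0(u_1)$ both lie in $I_t$, then $|\eta_1-x^*|_{\mathbb T}\le2\varepsilon$ and $g(u_1)+x^*\in[t-\varepsilon,t+2\varepsilon]$. These two events are independent, so

$$\frac1\varepsilon\int_Ee\,dt\le24J^*\sup_x\lambda\{u:g(u)+x\in E\bmod1\}=o(J^*),$$

because $Tg$ is absolutely continuous. Hence $\mathbb ES_n(q_0)\ge(1-o(1))J^*$.

Put $\Delta=\hat q_n-g$. By (13) and (14), almost surely,

$$\int J(\Delta)\,d\lambda\ge(1-o(1))J^*.$$

Outside a set of volume $o(1)$, the function $\Delta$ therefore takes values in the open set $W=\{J>J^*/2\}$. Since $\int_0^1J=\varepsilon$, this set has length at most $2\varepsilon/J^*=o(1)$ in each period.

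Let $\Psi(x)=\int_0^x1_{W^c}$. The functions $\Delta$ are uniformly bounded and uniformly Lipschitz, as $\alpha>1$. The Lipschitz function $\Psi\circ\Delta$ is locally constant where $\Delta\in W$, so its gradient tends to $0$ in $L_1$. By the Poincaré inequality it is within $o(1)$ of a constant in $L_1$. Also, $\Delta-\Psi\circ\Delta$ has oscillation $o(1)$. It follows that $\Delta-\int\Delta\to0$ in $L_1$, and then uniformly, by equicontinuity. This proves the assertion on $\hat g_n$.

Finally, choose $\hat F_n$ from a countable dense set of laws so as to minimize, within $1/n$, the Lévy distance between $T\hat g_n*\hat F_n$ and $T_nh$. The $y_i$ are i.i.d. with law $Tg*F$, so (2) holds, and $T\hat g_n*\hat F_n\to Tg*F$.

The laws $T\hat g_n$ have uniformly bounded supports, so $\{\hat F_n\}$ is tight. Every limit point $F'$ satisfies $T(g-\bar g)*F'=Tg*F$. The characteristic function of $T(g-\bar g)$ is entire and has isolated zeros. Hence $F'$ is the law of $\eta+\bar g$.

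(ii) Choose $0<d<\min(2\beta,1)$ with $\alpha(1-d)<m$, and then $\alpha'$ satisfying (4). The density $p$ is bounded below on $[-2,3]$. Outside this interval, $f(y-x)\le Cp(y)$ for all $x\in[0,1]$. Therefore

$$c\le\kappa(x,x')\le C+C\int_{-2}^3|y-x|^{\beta-1}|y-x'|^{\beta-1}\,dy\le C|x-x'|^{d-1}.$$

The lower bound gives $\varrho<1$, and a multiple of $|x|^{d-1}$ satisfies (6). Proposition 1 thus applies with a fixed $\delta>0$, for all $n$. If $\hat g_n$ were consistent at every $g\in\mathcal H_0^\alpha$, dominated convergence would make the probability in that proposition tend to $1$, a contradiction. ■

*Remark 2:* In (i), $Tg$ is absolutely continuous whenever $\nabla g\ne0$ almost everywhere. No moment or symmetry condition is placed on the noise. Any law with an atom, such as impulsive or discrete noise, satisfies (12) with $\beta=0$, and then $\alpha>m$ suffices.

## V. An application to signal registration

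Consider first a known template under an unknown volume-preserving deformation, such as a cyclic shift of a periodic image. All deformed copies have the same distribution, so the limit (2) cannot tell them apart. The sample distribution can.

*Corollary 1:* Let $\{g_\theta\}$ be a uniformly bounded family, indexed by a bounded subset of a Euclidean space. Suppose that $Tg_\theta$ does not depend on $\theta$ and has a bounded density, and that

$$c|\theta-\theta'|\le\|g_\theta-g_{\theta'}\|_2\le\|g_\theta-g_{\theta'}\|_\infty\le C|\theta-\theta'|.$$

Let the noise be $N(0,\sigma^2)$, with $\sigma$ known and sufficiently small, and let $n\ge1/\sigma$. Then there is an estimator such that, with probability at least $1-\sigma^4$,

$$|\hat\theta-\theta|\le C\big(\sigma\log(1/\sigma)\big)^{3/2}.$$

*Proof:* Apply Lemma 5 with $D=U$ and a $\sigma^2$-net of parameters. It gives $\rho(g_{\hat\theta})^2\le C\sigma\Lambda^3$. The two norm bounds give $\rho(g_{\hat\theta})^2\ge c\min(1,|\hat\theta-\theta|^2/\sigma^2)$. ■

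Now consider the joint model $h=Q\circ s\circ\mathcal A+\eta$ on the window $U$, with $Q$, $\mathcal A$ and the noise law all unknown.

*Corollary 2:* Let $(Q,\mathcal A)$ range over a compact metric space on which the map $(Q,\mathcal A)\mapsto Q\circ s\circ\mathcal A$ takes values in $\mathcal H^\alpha$, is continuous in the uniform norm, and is injective modulo additive constants. Suppose that the true signal has nonzero gradient almost everywhere, and that the noise satisfies (12) with $2\beta+m/\alpha<1$. Then $Q$, $\mathcal A$ and $F$ have strongly consistent estimators that use only $T_nh$ and the sampling points.

*Proof:* Choose a pair whose centered signal is nearest, within $1/n$, to the estimator $\hat g_n$ of Theorem 2. A continuous injection on a compact space has a continuous inverse, so this pair converges almost surely to the true one. Its signal also provides a consistent estimate of $\bar g$. Translating $\hat F_n$ back by this estimate gives a consistent estimate of $F$. ■
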